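# The Guaranteed Gain in Learning τ-mixing Autoregressions with Singular Innovations

Claude

*Autonomous unpublished manuscript*

## Abstract

When the target lies in a reproducing kernel Hilbert space (RKHS) with capacity exponent $\alpha$, kernel ridge regression with random features attains the i.i.d. minimax rate $n^{-1/(1+\alpha)}$, up to logarithms, on exponentially τ-mixing data. A standard reason for using τ-mixing is that it covers autoregressions that are not strongly mixing. This paper determines how much improvement of the rate can be guaranteed for such processes.

We consider bounded, scalar, exponentially τ-mixing autoregressions with i.i.d. centered additive innovations. The target lies in an RKHS ball of Lipschitz functions with sup-norm entropy $O(t^{-2\alpha})$, where $0<\alpha<1$. In this model, failure of strong mixing forces the innovation law to be singular. We construct one estimator that does not know the law and, for every singular law, has squared error
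$$O\big(n^{-(1+\alpha)/(1+\alpha+\alpha^2)}\log^3 n\big)$$
for infinitely many $n$. Two lower bounds show that, in general, the exponent cannot be increased and "infinitely many" cannot be replaced by "all". The first is sharp up to logarithms, for first-order models with Matérn kernels of Sobolev order $s>3/2$. The second is sharp up to an arbitrarily small power of $n$, for every $\alpha$, with a constructed kernel and a large order. It uses only processes that are not strongly mixing.

## 1. Introduction

Kernel ridge regression has a sharp theory for independent data (Caponnetto & De Vito, 2007), and random features reduce its cost while preserving its rates (Rahimi & Recht, 2007; Rudi & Rosasco, 2017). Wang et al. (2024) extended the analysis of kernel ridge regression with random features (KRR-RF) to τ-mixing data. For a target in the RKHS and exponentially decaying coefficients, their rate is $n^{-1/(1+\alpha)}$ up to logarithms. It is minimax optimal in the sense that it matches the lower bound for independent samples.

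The motivation for τ-mixing lies elsewhere. The chain $Y_i=(Y_{i-1}\pm1)/2$ with independent fair signs is τ-mixing but not strongly mixing (Andrews, 1984; Dedecker & Prieur, 2004). It is the example that Wang et al. use to go beyond strong mixing, and all their synthetic examples are autoregressions with additive innovations. A lower bound for independent samples says nothing about such processes. This raises the question: *if an autoregression is τ-mixing but not strongly mixing, by how much can the learning rate be improved?*

For a particular innovation law, such as a random sign, some gain is to be expected. But failure of mixing is a qualitative hypothesis. It provides no atom, jump or power-law singularity, and the law may look smooth over arbitrarily long ranges of scales. We show that this hypothesis nevertheless guarantees a specific polynomial gain along a subsequence of sample sizes.

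### 1.1. Contributions

We work with the bounded scalar autoregression (1), under the entropy and Lipschitz conditions of Assumption 2.1 and exponential τ-mixing. Put
$$\theta_0=\frac1{1+\alpha},\qquad \theta_1=\frac{1+\alpha}{1+\alpha+\alpha^2}>\theta_0 .$$

Failure of strong mixing implies that the innovation law is singular (Proposition 3.1). One estimator attains $n^{-\theta_0}$ for all laws and all $n$. For every singular law it also attains $n^{-\theta_1}\log^3n$ for infinitely many $n$ (Theorem 4.1 and Corollary 4.2). It requires neither symmetry nor knowledge of the law.

We then construct singular laws showing that both statements are sharp. For first-order models with Matérn kernels of order $s>3/2$, a single known law has minimax risk at least $n^{-\theta_1}$ for all large $n$ and at least $n^{-\theta_0}$ infinitely often, up to logarithms (Theorem 4.3). For every $\alpha\in(0,1)$, with a suitable kernel and order, the same exponents are approached using only processes that are not strongly mixing (Theorem 4.4). All these kernels satisfy the random feature assumptions of Wang et al.

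For a univariate Sobolev class of smoothness $s$, the exponent $\theta_1$ equals the classical exponent for smoothness $s(2s+1)$. When $s=2$, the rate improves from $n^{-4/5}$ to $n^{-20/21}$ along the subsequence.

### 1.2. Related Works

**Learning with Dependent Data.** Kernel methods under τ-mixing were studied by Blanchard & Zadorozhnyi (2019), Sun et al. (2022) and Wang et al. (2024). Ziemann & Tu (2022) showed that, with martingale noise and a hypercontractivity condition, mixing affects only a burn-in time. We similarly use mixing only to compare empirical and population norms. Kachaiev et al. (2026) obtain the i.i.d. kernel rate for Markov chains under a spectral gap and a kernel contraction condition. In all these works the i.i.d. rate is the benchmark.

**Irregular Noise.** Faster regression rates are known when the noise has a specified irregularity, such as a jump or an endpoint singularity (Hall & Van Keilegom, 2009; Meister & Reiß, 2013; Baraud et al., 2017). For a single location parameter, finite-sample accuracy under general laws is studied by Gupta et al. (2022) and Compton & Valiant (2025). We know of no earlier result that identifies the nonparametric gain implied by singularity alone.

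**Techniques.** Estimation by constraining residuals goes back to Nemirovski (1985) and Davies & Kovac (2001), and learning a score function from the data to Stone (1975). Our laws are infinite convolutions in the sense of Jessen & Wintner (1935). Our lower bounds use Assouad's method (see Tsybakov, 2009).

## 2. Preliminaries

Fix an order $d\ge1$ and let $\mathcal X=[-1,1]^d$. Let $\{Y_i\}_{i\in\mathbb Z}$ be stationary, with values in $[-1,1]$, and suppose that
$$Y_i=f_\rho(X_i)+\varepsilon_i,\qquad X_i=(Y_{i-1},\dots,Y_{i-d}).\tag{1}$$
The innovation $\varepsilon_i$ has mean zero and law $\nu$, and is independent of $\{Y_l\}_{l<i}$. We observe $Z_i=(X_i,Y_i)$ for $1\le i\le n$. The law of $X_i$ is $\rho_X$, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. A number is called *dyadic* if it is an integer power of $2$.

### 2.1. Kernels and Random Features

Let $K$ be a kernel on $\mathcal X$ with $K(x,x)\le1$, and let $\mathcal B_K$ be the unit ball of its RKHS. We assume $f_\rho\in\mathcal B_K$, so that $|\varepsilon_i|\le2$. This is the case $r=1/2$ of the usual regularity condition.

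**Assumption 2.1** (Capacity and Lipschitz condition). There are $\alpha\in(0,1)$ and $c_0,L>0$ such that every $f\in\mathcal B_K$ is $L$-Lipschitz and, for each $t\in(0,1]$, the ball $\mathcal B_K$ is covered by $\exp(c_0t^{-2\alpha})$ sup-norm balls of radius $t$.

The entropy bound implies the effective dimension bound $\mathcal N(\lambda)\le C\lambda^{-\alpha}$ for every design (Steinwart et al., 2009).

**Definition 2.2.** A kernel is *$\alpha$-admissible* if it satisfies Assumption 2.1 and $K(x,x')=E_\omega[\psi(x,\omega)\psi(x',\omega)]$ for a feature $\psi$ such that $\psi$ and $\partial_x\psi$ are uniformly bounded.

For example, let $d=1$ and $s>3/2$. The Matérn kernel
$$K_s(x,x')\propto\int(1+\xi^2)^{-s}\cos(\xi(x-x'))\,d\xi,\qquad K_s(x,x)=1,$$
has the Sobolev space $H^s[-1,1]$ as its RKHS. It satisfies Assumption 2.1 with $\alpha=1/(2s)$ (Birman & Solomyak, 1967). It is admissible: take $\psi\propto(1+\xi^2)^{-1/2}\cos(\xi x+b)$, with $b$ uniform on $[0,2\pi]$ and $\xi$ of density proportional to $(1+\xi^2)^{1-s}$.

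### 2.2. τ-mixing and the Known Rate

**Definition 2.3.** With $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$, put
$$\tau(k)=\sup\big\{\|E[g(Z_{i+k})\mid\mathcal F_i]-Eg(Z_{i+k})\|_\infty:\ i\ge1,\ g\text{ is 1-Lipschitz}\big\}.$$

We assume $\tau(k)\le\bar\tau(k)$ for a fixed envelope $\bar\tau$. The envelope is *exponential* if $\bar\tau(k)=b_0\exp(-(b_1k)^{\gamma_0})$ and *polynomial* if $\bar\tau(k)=b_2k^{-\gamma_1}$, with positive constants. For comparison, we recall the known rates in this setting. They are not used in our proofs.

**Theorem 2.4** (Wang et al., 2024, Theorems 4.2 and 4.3 with $r=1/2$). *For an $\alpha$-admissible kernel, KRR-RF with a suitable ridge parameter and enough features has squared error $O_P(n^{-\theta_0})$, up to logarithms, under an exponential envelope. Under a polynomial envelope its squared error is $O_P(n^{-\gamma_1/(1+\gamma_1+\alpha\gamma_1)})$.*

## 3. Learning without Strong Mixing

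Let $\alpha_{\rm mix}(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(Y_i:i\le0)$ and $B\in\sigma(Y_i:i\ge k)$. The process is *strongly mixing* if $\alpha_{\rm mix}(k)\to0$. Our first observation is a form of Doeblin's classical argument.

**Proposition 3.1.** *In model (1), suppose that $f_\rho$ is continuous and $\tau(k)\to0$. If the process is not strongly mixing, then $\nu$ is singular with respect to Lebesgue measure.*

We quantify singularity one scale at a time.

**Definition 3.2.** Let $\mathcal S_h=\{\chi\in C^2(\mathbb R):|\chi|\le h,\ |\chi'|\le1,\ |\chi''|\le1/h\}$. The *roughness* of $\nu$ at scale $h$ is
$$a_\nu(h)=\sup_{\chi\in\mathcal S_h}\int\chi'\,d\nu\in(0,1].$$

This localizes Huber's (1964) variational formula for Fisher information. If $\nu$ has finite Fisher information, then $a_\nu(h)=O(h)$. The next statement is a variant of the Besov criterion for absolute continuity (compare Debussche & Romito, 2014).

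**Proposition 3.3.** *If $\nu$ is not absolutely continuous, then $\sum_{j\ge1}a_\nu(2^{-j})=\infty$.*

## 4. Theoretical Analysis

We first define the estimator. Let $m=\lfloor n/2\rfloor$, $I_1=\{1,\dots,m\}$ and $I_2=\{m+1,\dots,2m\}$. For $I\in\{I_1,I_2\}$, write $\langle u,v\rangle_I=m^{-1}\sum_{i\in I}u_iv_i$, with norm $\|\cdot\|_I$. A function $g$ on $\mathcal X$ is identified with the sequence $g(X_i)$.

For each dyadic $\eta\in[1/n,1]$, fix a sup-norm $\eta$-net $\mathcal V_\eta$ of $\mathcal B_K-\mathcal B_K$, contained in that set, with $\log|\mathcal V_\eta|\le C\eta^{-2\alpha}$. Let $\mathcal G_\eta$ consist of the functions
$$1,\qquad v\,\mathbf 1\{|v|>2\eta\},\qquad (v-z)\,\mathbf 1\{|v|\le r\},$$
where $v\in\mathcal V_\eta$ and $z,r\in\eta\mathbb Z\cap[-1,1]$. Put $\kappa_\eta^2=A_0(\eta^{-2\alpha}+\log n)/n$, where $A_0\ge1$ is a large constant depending on $c_0$ and $\alpha$. Call a sequence $\xi$ *balanced on $I$* if
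$$|\langle g,\xi\rangle_I|\le\kappa_\eta(\|g\|_I+1/n)\quad\text{for all such }\eta\text{ and all }g\in\mathcal G_\eta .$$

Let $h=h(n)$ be the largest dyadic number not exceeding $n^{-\alpha/(2(1+\alpha+\alpha^2))}$. The estimator has three steps.

1. Choose $\widetilde f\in\mathcal B_K$ whose residuals $Y_i-\widetilde f(X_i)$ are balanced on $I_1$.
2. Choose $\widehat\chi\in\mathcal S_h$ that maximizes $m^{-1}\sum_{i\in I_1}\chi'(Y_i-\widetilde f(X_i))$ to within $1/n$.
3. Choose $\widehat f\in\mathcal B_K$ and $\widehat c\in[-1,1]$ such that both $Y_i-\widehat f(X_i)$ and $h^{-1}\{\widehat\chi(Y_i-\widehat f(X_i))-\widehat c\}$ are balanced on $I_2$.

If a step has no solution, set $\widehat f=0$. Measurable choices exist, since $\mathcal B_K$ is compact in the sup-norm, the constraints are closed, and a countable subset of $\mathcal S_h$ suffices in Step 2.

### 4.1. Main Results

**Theorem 4.1.** *Suppose that (1) and Assumption 2.1 hold, with $f_\rho\in\mathcal B_K$. For every $n\ge2$, with probability at least $1-C/n$,*
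$$\|\widehat f-f_\rho\|_\rho^2\le C\min\Big\{n^{-\theta_0},\ \frac{n^{-\theta_1}}{a_\nu(h(n))^2}\Big\}+C\min_{k\ge1}\Big\{\tau(k)+\frac{k\log n}{n}\Big\}.$$
*The same bound holds in expectation. The constant $C$ depends only on $c_0,\alpha,L$.*

Two terms determine the exponent. Suppose that $\nu$ has roughness of constant order at scale $h$. The first constraint in Step 3 ensures that errors larger than $h$ contribute only about $h^{-2\alpha}/n$. For smaller errors, the transformed residuals behave like observations with noise level $h$, and contribute $(h^2/n)^{1/(1+\alpha)}$. At $h=h(n)$ both terms are of order $n^{-\theta_1}$.

Let $\mathcal P(\nu)$ be the class of processes (1) with innovation law $\nu$, target in $\mathcal B_K$, and $\tau\le\bar\tau$. Define
$$R_n(\nu)=\inf_{\widehat f}\ \sup_{P\in\mathcal P(\nu)}E_P\|\widehat f-f_\rho\|_\rho^2 .$$
The infimum is over all estimators, which may use knowledge of $\nu$. Let $R_n^*(\nu)\le R_n(\nu)$ be the same quantity with the supremum restricted to processes that are not strongly mixing.

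**Corollary 4.2.** *Suppose that Assumption 2.1 holds, and that the envelope is exponential, or polynomial with $\gamma_1>(1+\alpha)/\alpha^2$. If $\nu$ is not absolutely continuous, then*
$$R_n(\nu)\le Cn^{-\theta_1}\log^3n\quad\text{for infinitely many }n,$$
*and the estimator above attains this bound. In particular, this holds whenever $\mathcal P(\nu)$ contains a process that is not strongly mixing.*

Under any polynomial envelope, Theorem 4.1 also gives the rate $n^{-\theta_0}+(n^{-1}\log n)^{\gamma_1/(1+\gamma_1)}$ for every innovation law. For autoregressions, this improves the polynomial-decay rate of Theorem 2.4 for every $\gamma_1>0$.

### 4.2. Lower Bounds

In each of the next two theorems, one innovation law serves all sample sizes.

**Theorem 4.3.** *Let $d=1$, $s>3/2$, $K=K_s$, $\alpha=1/(2s)$ and $\bar\tau(k)=2^{2-k}$. There are a symmetric singular law $\nu$ and a constant $c>0$ such that $\mathcal P(\nu)$ contains a process that is not strongly mixing, and*

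*(i) $R_n(\nu)\ge c\,n^{-\theta_1}(\log n)^{-7-3/\alpha^2}$ for all large $n$;*

*(ii) $R_n(\nu)\ge c\,n^{-\theta_0}(\log n)^{-4}$ for infinitely many $n$.*

Combined with the upper bounds, this gives, for these kernels and this envelope,
$$\min_\nu\ \limsup_{n\to\infty}\frac{\log(1/R_n(\nu))}{\log n}=\theta_1,\qquad \min_\nu\ \liminf_{n\to\infty}\frac{\log(1/R_n(\nu))}{\log n}=\theta_0 .$$
The minima are over singular laws with $\mathcal P(\nu)\neq\emptyset$.

The hard instances in the proof of Theorem 4.3 have singular innovations but are themselves mixing. The next theorem shows that excluding mixing processes does not improve the general exponents. It also covers the whole range of $\alpha$.

**Theorem 4.4.** *For every $\alpha\in(0,1)$ and $\iota>0$, there are an order $d$, an $\alpha$-admissible kernel, an envelope $\bar\tau(k)=C2^{-k}$ and a symmetric singular law $\nu$ such that*

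*(i) $R_n^*(\nu)\ge n^{-\theta_1-\iota}$ for all large $n$;*

*(ii) $R_n^*(\nu)\ge n^{-\theta_0-\iota}$ for infinitely many $n$.*

## 5. Examples

**Example 5.1 (Atoms).** The function $\chi(y)=h\tanh((y-y_0)/h)$ shows that $a_\nu(h)\ge\nu(\{y_0\})$. Thus, for innovations with an atom, such as random signs, Theorem 4.1 gives $O(n^{-\theta_1})$ for all $n$ under an exponential envelope. We do not claim that this rate is optimal for such special laws.

**Example 5.2 (Nested lattices).** Both lower bounds use laws of the following form. Let $q$ be an even density supported in $[-1,1]$, with $\sqrt q\in H^1(\mathbb R)$. Take dyadic numbers $h_j$ and $\delta_j$ satisfying
$$h_0=1,\qquad\delta_j=2^{-j-4}h_j,\qquad h_{j+1}\le\delta_j,\qquad \delta_j/h_{j+1}\to\infty .$$
Write $[y]_h$ for the multiple of $h$ nearest to $y$. For independent $V_j$ with density $q$, let $\nu$ be the law of
$$\varepsilon=\sum_{j\ge0}[\delta_jV_j]_{h_{j+1}}.\tag{2}$$
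We call the summands *digits*. Let $S_j$ be the sum of the digits with index less than $j$, and let $T_j=\varepsilon-S_j$. The $j$th digit has absolute value at most $\delta_j$, so
$$S_j\in h_j\mathbb Z,\qquad|T_j|\le2\delta_j,\qquad|\varepsilon-S_j-\delta_jV_j|\le h_{j+1}.\tag{3}$$

The law is symmetric and supported in $[-1/8,1/8]$. It is singular, because (3) confines its support to a set of Lebesgue measure $O(2^{-j})$ for every $j$. Yet a shift by a multiple of $h_{j+1}$ that is much smaller than $\delta_j$ is almost undetectable.

## 6. Discussions and Conclusion

### 6.1. Comparison to Wang et al. (2024)

Wang et al. treat general τ-mixing pairs, allow $r\in[1/2,1]$, and analyze an efficient algorithm. Our setting is narrower. We assume the autoregression (1), take $r=1/2$, and use sup-norm entropy, which is a stronger condition than a bound on the effective dimension. Our estimator is not claimed to be computationally efficient.

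Within this setting, the i.i.d. exponent associated with the kernel's capacity is polynomially improvable, along a subsequence, whenever the model contains a process that is not strongly mixing. This is consistent with their optimality statement, which concerns a class containing independent regression with regular noise. Our improvement under polynomial decay uses the independence of the innovations, so it does not settle their open question for general τ-mixing pairs.

### 6.2. Conclusion and Future Work

Under our assumptions, $\theta_1$ is the largest exponent that failure of strong mixing guarantees along a subsequence. No exponent above $\theta_0$ is guaranteed along the full sequence. It remains open whether an efficient random feature method attains $\theta_1$, and whether Theorem 4.3 holds with $R_n^*$ in place of $R_n$.

# Appendix

Section A proves the propositions of Section 3. Section B contains technical lemmas, and Section C proves the main results. Section D lists the standard facts used. The constants $c,C>0$ may change from line to line and never depend on $n$. We write $H$ for the Hellinger distance, normalized by $H^2(P,P')=1-\int\sqrt{dP\,dP'}$, and TV for the total variation distance. Applied to random variables, these distances refer to their laws.

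## A. Proofs for Section 3

*Proof of Proposition 3.1.* Suppose that the absolutely continuous part of $\nu$ has density $p$ and mass $\pi>0$. Extend $f_\rho$ to a bounded continuous function on $\mathbb R^d$, and let $Q$ be the transition kernel of the Markov chain $X_i$. Up to the order of coordinates, $Q^d(x,\cdot)$ dominates the measure of mass $\pi^d$ with density
$$g_x(y)=\prod_{l=1}^d p\big(y_l-f_\rho(y_{l-1},\dots,y_1,x_1,\dots,x_{d-l+1})\big).$$

The map $x\mapsto g_x$ is continuous from $\mathcal X$ to $L^1(\mathbb R^d)$. This is clear when $p$ is continuous and compactly supported. The general case follows by approximation: by telescoping, replacing $p$ with another subprobability density $\tilde p$ changes $g_x$ by at most $d\|p-\tilde p\|_1$, uniformly in $x$.

By Definition 2.3 and Kantorovich–Rubinstein duality, $W_1(Q^k(x,\cdot),\rho_X)\le\tau(k)$ for $\rho_X$-almost every $x$. Since $x\mapsto g_x$ is bounded and uniformly continuous, there is a $k$ such that, for almost every $x$,
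$$\Big\|\int g_y\,Q^k(x,dy)-\int g_y\,\rho_X(dy)\Big\|_1\le\pi^d/4 .$$
Hence $\mathrm{TV}(Q^{k+d}(x,\cdot),Q^{k+d}(x',\cdot))\le1-\pi^d/2$ for all $x,x'$ in a set $E_0$ of full measure.

The set $\{x\in E_0:Q^l(x,E_0)=1\text{ for all }l\}$ is absorbing and has full measure. Iterating the contraction on this set gives
$$\mathrm{TV}(Q^{l(k+d)}(x,\cdot),\rho_X)\le(1-\pi^d/2)^l .$$
By the Markov property, the process is strongly mixing. ∎

*Proof of Proposition 3.3.* Let $\phi$ be a smooth, even, compactly supported density. Put $\phi_h=h^{-1}\phi(\cdot/h)$ and $G(y)=\int_{-\infty}^y(\phi_1-\phi_2)$. Then $G$ is smooth and compactly supported.

For measurable $g$ with $|g|\le1$, the function $\chi=g*G(\cdot/h)$ satisfies $|\chi^{(l)}|\le Ch^{1-l}$ for $l=0,1,2$, and
$$\int\chi'\,d\nu=\int g\,(\nu*\phi_h-\nu*\phi_{2h}).$$
Therefore $\|\nu*\phi_h-\nu*\phi_{2h}\|_1\le Ca_\nu(h)$. If the series in the proposition converged, $\nu*\phi_{2^{-j}}$ would converge in $L^1$, and its limit would be a density of $\nu$. ∎

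## B. Technical Lemmas

In Lemmas B.1–B.3, $I$ is either $I_1$ or $I_2$.

**Lemma B.1.** *Let $g_i$ be predictable and let $\xi_i$ be martingale differences, both bounded by $2$ in absolute value. For $x>0$, with probability at least $1-Ce^{-x}\log n$,*
$$|\langle g,\xi\rangle_I|\le4\sqrt{x/m}\,(\|g\|_I+1/n).$$

*Proof.* By Hoeffding's lemma, $\exp(\lambda\sum g_i\xi_i-2\lambda^2\sum g_i^2)$ is a supermartingale. For fixed $b>0$, take $\lambda=\pm b^{-1}\sqrt{x/m}$. With probability at least $1-2e^{-x}$,
$$|\langle g,\xi\rangle_I|\le\sqrt{x/m}\,(2\|g\|_I^2/b+b).$$
Take a union bound over dyadic $b\in[1/n,8]$, and choose $b$ between $\|g\|_I+1/n$ and twice that number. ∎

**Lemma B.2.** *Under Assumption 2.1, for each $k\ge1$, with probability at least $1-C/n$, all $u\in\mathcal B_K-\mathcal B_K$ satisfy*
$$\|u\|_\rho^2\le C\big(\|u\|_I^2+\tau(k)+k\log n/n\big).$$

*Proof.* Let $\varphi:\mathcal X\to[0,1]$ be $\Lambda$-Lipschitz, and put $p=\int\varphi\,d\rho_X-\Lambda\tau(k)$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
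$$E[e^{-\varphi(X_i)}\mid\mathcal F_{i-k}]\le e^{-p/2},$$
where $\mathcal F_l$ is trivial for $l\le0$. Iterating within each residue class modulo $k$, and then using convexity, gives
$$E\exp\Big(k^{-1}\sum_{i\in I}\big(p/2-\varphi(X_i)\big)\Big)\le1.$$
Thus $p\le2\langle1,\varphi\rangle_I+2kx/m$ with probability at least $1-e^{-x}$.

Apply this to $\varphi=\min\{1,(|v|/t-2)_+\}$ for all dyadic $t\in[1/n,1]$ and $v\in\mathcal V_t$, with $\Lambda=2L/t$ and $x=C(t^{-2\alpha}+\log n)$. If $\|u-v\|_\infty\le t$, then $\mathbf 1\{|u|\ge4t\}\le\varphi\le\mathbf 1\{|u|>t\}$. Hence, simultaneously for all $u$ and $t$,
$$\rho_X(|u|\ge4t)\le2\langle1,\mathbf 1\{|u|>t\}\rangle_I+\frac{2L\tau(k)}t+\frac{Ck(t^{-2\alpha}+\log n)}n .$$
Multiply by $t^2$ and sum over $t$. The claim follows from
$$u^2\le\frac C{n^2}+C\sum_tt^2\mathbf 1\{|u|\ge4t\},\qquad \sum_tt^2\mathbf 1\{|u|>t\}\le2u^2,\qquad\sum_tt^{2-2\alpha}\le C.\qquad∎$$

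**Lemma B.3.** *Suppose that both $\varepsilon$ and the residuals of $f\in\mathcal B_K$ are balanced on $I$. Then $u=f_\rho-f$ satisfies $|\langle1,u\rangle_I|\le4\kappa_1$ and*
$$\|u\,\mathbf 1\{|u|>t\}\|_I^2\le C(t^{-2\alpha}+\log n)/n\qquad(6/n\le t\le1).\tag{4}$$
*In particular, $\|u\|_I^2\le Cn^{-\theta_0}$.*

*Proof.* The residuals are $\varepsilon_i+u(X_i)$, so $|\langle g,u\rangle_I|\le2\kappa_\eta(\|g\|_I+1/n)$ for all $g\in\mathcal G_\eta$. Taking $g=1$ gives the first claim.

Choose a dyadic $\eta\in(t/6,t/3]$ and $v\in\mathcal V_\eta$ within $\eta$ of $u$. Put $g=v\mathbf 1\{|v|>2\eta\}$. Wherever $g\ne0$, we have $u/g\in[1/2,3/2]$. Hence
$$\tfrac12\|g\|_I^2\le2\kappa_\eta(\|g\|_I+1/n),$$
and $\|g\|_I\le5\kappa_\eta$ because $\kappa_\eta\ge1/n$. Since $|u|\mathbf 1\{|u|>t\}\le\frac32|g|$, this proves (4). The last claim follows by taking $t=n^{-\theta_0/2}$, with $C$ enlarged to cover small $n$. ∎

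The next lemma concerns the laws of Example 5.2. A second subscript $i$ indicates the quantity associated with $\varepsilon_i$.

**Lemma B.4.** *(a) If $t\in h_{j+1}\mathbb Z$ and $U$ is any sum of digits that includes the $j$th, then $H(U,U+t)\le C_q|t|/\delta_j$, where $C_q=\|(\sqrt q)'\|_2$.*

*(b) For every $j\ge0$ and every dyadic $b\le1/2$, the stationary process $\Gamma_i=b\Gamma_{i-1}+T_{j,i}$ is not strongly mixing.*

*Proof.* (a) We have $H(\delta_jV_j,\delta_jV_j+t)\le C_q|t|/\delta_j$. Rounding commutes with the shift by $t$, and neither rounding nor adding independent digits increases $H$.

(b) Fix $k\ge1$. For $J>j$, put
$$U=\exp(2\pi\mathrm i\,\Gamma_0/h_J),\qquad U'=\exp(2\pi\mathrm i\,b^{-k}\Gamma_k/h_J).$$
By (3), the difference $b^{-k}\Gamma_k-\Gamma_0=\sum_{i=1}^kb^{-i}T_{j,i}$ lies within $2kb^{-k}\delta_J$ of $h_J\mathbb Z$. Hence $\|U-U'\|_\infty\to0$ as $J\to\infty$.

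The variable $\Gamma_0$ has an independent summand $bh_JD$, where $h_JD$ is the digit of index $J-1$ of $\varepsilon_{-1}$. By part (a),
$$|1-e^{2\pi\mathrm ib}|\,|EU|\le|Ee^{2\pi\mathrm ibD}-Ee^{2\pi\mathrm ib(D+1)}|\le2\,\mathrm{TV}(D,D+1)\le Ch_J/\delta_{J-1}\to0.$$
Thus $E[U'\overline U]-EU'\,E\overline U\to1$. By Lemma D.1(c), $\alpha_{\rm mix}(k)\ge1/16$ for every $k$. ∎

The last lemma is a standard type of bound for Hellinger processes (see Jacod & Shiryaev, 2003, Chapter V). We include a proof.

**Lemma B.5.** *Let $P,P'$ be the laws of finitely many steps of two Markov chains with kernels $Q,Q'$ and the same initial state. Let $\Sigma$ be the sum of $H^2(Q(y,\cdot),Q'(y,\cdot))$ over the successive states $y$ from which a step is taken. Then $\mathrm{TV}(P,P')\le4(E_P\Sigma)^{1/3}$.*

*Proof.* Fix $b\in(0,1)$. Let $P''$ follow $Q'$ while the running sum, including the current state, is at most $b$, and follow $Q$ afterwards.

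Normalize the geometric means of the one-step kernels of $P$ and $P''$ to probability kernels. Under the resulting path law, $\int\sqrt{dP\,dP''}$ is the expectation of the product of the one-step affinities. This product is at least $1-b$ on every path. Hence $\mathrm{TV}(P,P'')\le\sqrt{2b}$. Also,
$$\mathrm{TV}(P'',P')\le P''(\Sigma>b)\le E_P\Sigma/b+\sqrt{2b}.$$
If $0<E_P\Sigma<1$, take $b=(E_P\Sigma)^{2/3}$. The other cases are immediate. ∎

## C. Proofs of the Main Results

### C.1. Proof of Theorem 4.1 and Corollary 4.2

We may assume that $n$ exceeds a constant depending on $c_0$ and $\alpha$. Write $a=a_\nu(h)$ and $\mu(z)=\int\widehat\chi(y+z)\,\nu(dy)$.

**Step 1: A good event.** The function $\widehat\chi$ depends only on the first half of the sample. At level $\eta$ there are at most $\exp(C\eta^{-2\alpha})$ pairs $g\in\mathcal G_\eta$, $v\in\mathcal V_\eta\cup\{0\}$. By Lemmas B.1, B.2 and D.1(b), if $A_0$ is large, the following hold with probability at least $1-C/n$.

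- The sequence $\varepsilon$ is balanced on $I_1$ and on $I_2$.
- For all levels $\eta$ and all such pairs,
$$|\langle g,\widehat\chi(\varepsilon+v)-\mu(v)\rangle_{I_2}|\le h\kappa_\eta(\|g\|_{I_2}+1/n).\tag{5}$$
- The empirical law of $\{\varepsilon_i\}_{i\in I_1}$ is within $C\sqrt{\log n/n}$ of $\nu$ in $W_1$.
- The conclusion of Lemma B.2 holds on $I_2$ for the minimizing $k$.

We work on this event. The function $f_\rho$ is feasible in the first step of the estimator, and $(f_\rho,\mu(0))$ is feasible in the third. Put $u=f_\rho-\widehat f$. By Lemma B.3,
$$\|f_\rho-\widetilde f\|_{I_1}^2\le Cn^{-\theta_0},\qquad\|u\|_{I_2}^2\le Cn^{-\theta_0}.$$
It remains to prove $\|u\|_{I_2}^2\le Ca^{-2}n^{-\theta_1}$ when $a^2\ge n^{\theta_0-\theta_1}$.

**Step 2: The learned score has positive slope.** Let $\vartheta=1/((1+\alpha)(1+\alpha+\alpha^2))$. Then
$$\theta_1-\theta_0=\alpha\vartheta,\qquad n^{-\theta_0}/h^2\asymp n^{-\vartheta}.$$
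For $\chi\in\mathcal S_h$, the derivative $\chi'$ is $h^{-1}$-Lipschitz. The criterion defining $\widehat\chi$ therefore differs from $\int\chi'\,d\nu$ by at most $Cn^{-\vartheta/2}$, uniformly in $\chi$. Since $a\ge n^{-\alpha\vartheta/2}$ and $\alpha<1$, we obtain $\mu'(0)\ge a/2$. As $|\mu''|\le1/h$, it follows that
$$a/4\le\mu'\le1\quad\text{on }[-ah/4,ah/4].$$

Fix a dyadic $\eta\asymp n^{-\theta_1/2}$. The preceding relations give $\eta=o(ah)$. We can therefore choose $r\in\eta\mathbb Z\cap[ah/8,ah/4]$ with $r\ge2\eta$.

We claim that there is $z\in\eta\mathbb Z\cap[-r,r]$ such that
$$(y-z)(\mu(y)-\widehat c)\ge\tfrac a4(y-z)^2-\eta|y-z|\qquad(|y|\le r).\tag{6}$$
If $\widehat c\in\mu([-r,r])$, take a grid point with $|\mu(z)-\widehat c|\le\eta$. If $\widehat c>\mu(r)$, take $z=r$. If $\widehat c<\mu(-r)$, take $z=-r$. In the last two cases $(y-z)(\mu(z)-\widehat c)\ge0$, so (6) holds in all cases.

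**Step 3: Small errors.** All empirical norms now refer to $I_2$. Choose $v\in\mathcal V_\eta$ within $\eta$ of $u$, and put $g=(v-z)\mathbf 1\{|v|\le r\}\in\mathcal G_\eta$. Decompose
$$\mu(v)-\widehat c=\{\mu(v)-\widehat\chi(\varepsilon+v)\}+\{\widehat\chi(\varepsilon+v)-\widehat\chi(\varepsilon+u)\}+\{\widehat\chi(\varepsilon+u)-\widehat c\}.$$
Take the inner product with $g$. The first term is bounded by (5), the second by the Lipschitz property of $\widehat\chi$, and the third by the definition of $\widehat f$. Together with (6), this yields
$$\tfrac a4\|g\|^2\le2\eta\|g\|+2h\kappa_\eta(\|g\|+1/n).$$
Now $h^2\kappa_\eta^2\asymp h^2n^{\alpha\theta_1-1}\asymp\eta^2$. Hence $\|g\|\le C\eta/a$.

**Step 4: Large errors and the constant.** On $\{|v|\le r\}$ we have $|u-z|\le|g|+\eta$. Elsewhere $|u|>r/2$ and $|u-z|\le3|u|$. By (4) and the relation $h^{-2\alpha}/n\asymp n^{-\theta_1}$,
$$\|u-z\|^2\le C\frac{\eta^2}{a^2}+C\frac{(ah)^{-2\alpha}+\log n}n\le Ca^{-2}n^{-\theta_1}.$$
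Lemma B.3 also gives $|z|\le\|u-z\|+4\kappa_1$. Thus $\|u\|^2\le Ca^{-2}n^{-\theta_1}$, and Lemma B.2 completes the probability bound. The expectation bound follows because the loss is at most $4$. ∎

For Corollary 4.2, the assumptions on the envelope make the mixing term $O(n^{-\theta_1})$. By Proposition 3.3, $a_\nu(2^{-j})\ge j^{-3/2}$ for infinitely many $j$. Every sufficiently small dyadic number equals $h(n)$ for some $n$, and then $j\asymp\log n$. The last assertion follows from Proposition 3.1. ∎

### C.2. Proof of Theorem 4.3

**The law.** Choose disjoint intervals $J_k\subset[1/2,1]$, $k\ge1$, with centers $y_k$ and lengths $w_k=c/(k\log^2(k+1))$. On $\{|y-y_k|\le w_k/100\}$, place a rescaled copy of the bump $\cos^2(\pi y/2)\mathbf 1\{|y|\le1\}$ with mass $m_k=c'k^{-1-1/\alpha^2}$. Normalize so that $\sum_km_k=1/2$, and reflect about the origin to obtain $q$.

Since $\alpha<1/3$, we have $\sum_km_k/w_k^2<\infty$. Hence $\sqrt q\in H^1$, and $q$ is bounded. Define $\nu$ by (2), with
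$$h_{j+1}=2^{-1/\delta_j}.$$
Then $1/40\le|\varepsilon|\le1/8$, and $S_j$ satisfies the same bounds for $j\ge1$.

For a small dyadic $b$, the function $f(x)=bx$ lies in $\mathcal B_K$. Its stationary process has $|Y_i|\le1/4$ and $\tau(k)\le2^{2-k}$. It is not strongly mixing, by Lemma B.4(b) with $j=0$.

**Reduction to testing.** All targets used below vanish on $[-1,0]$ and are bounded by $1/100$. For such targets, $\varepsilon_i<0$ implies $Y_{i+1}=\varepsilon_{i+1}$. This regeneration has three consequences.

- A stationary solution exists, and coupling at a negative innovation gives $\tau(k)\le2^{2-k}$.
- The design satisfies $\rho_X\ge\nu/2$.
- Except with probability $2^{1-n}$, the sample agrees with that of the chain started at $Y_{-n}=-1$. It therefore suffices to compare chains of $2n$ steps with this common initial state.

Fix a smooth $\varphi:\mathbb R\to[0,1]$, supported in $[-1/3,1/3]$ and equal to $1$ on the *plateau* $[-1/4,1/4]$. If $N$ functions $\varphi_k=\varphi((\cdot-x_k)/w)$, with $w\le1$, have disjoint supports, then
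$$\Big\|\sum_kc_k\varphi_k\Big\|_K\le C\max_k|c_k|\,\sqrt N\,w^{1/2-s}.\tag{7}$$
Indeed, the corresponding estimate for Sobolev norms of integer order follows by scaling. The general case follows from $\|f\|_{H^s}\le\|f\|_{L^2}^{1-s/l}\|f\|_{H^l}^{s/l}$ for an integer $l\ge s$.

We use targets $f_\sigma+\zeta$. Here $f_\sigma=t\sum_k\sigma_k\varphi_k$, the vector $\sigma$ is uniform on $\{0,1\}^N$, and $\zeta$ is an independent random function. Suppose that changing one coordinate of $\sigma$ changes the law of the sample, averaged over $\zeta$, by at most $1/2$ in total variation. Applying Lemma D.1(d) at each point and using $\rho_X\ge\nu/2$ gives
$$R_n(\nu)\ge\frac{t^2}{32}\sum_k\int\varphi_k^2\,d\nu-\sup\|\zeta\|_\infty^2 .\tag{8}$$

Put
$$A=6+3/\alpha^2,\qquad\bar n=n\log^An,\qquad n_j=h_j^{-2(1+\alpha+\alpha^2)/\alpha}.$$
For large $n$, choose $j$ with $n_j<\bar n\le n_{j+1}$. There are two cases.

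**Case 1: $h_{j+1}\ge n^{-4s-4}$.** Here $1/\delta_j\le C\log n$. We use lattice shifts on isolated pieces of the design, and take $\zeta=0$.

Let $t$ be the smallest dyadic number that is at least $\bar n^{-\alpha/(2(1+\alpha+\alpha^2))}$. Then $t\ge h_{j+1}$, so $t\in h_{j+1}\mathbb Z$. Put
$$N=\lfloor t^{-2\alpha}/\log^3n\rfloor,\qquad w=\delta_jw_{2N}.$$
Then $w\ge c/(N\log^3n)\ge ct^{2\alpha}$, and so $t=o(w)$.

By (3) and symmetry, $S_j$ has a positive atom $x_0$ of mass $\pi_0\ge h_j\ge c/\log n$. Use the centers $x_k=x_0+\delta_jy_k$ for $N\le k<2N$. The bumps have disjoint supports, and (7) gives
$$\|f_\sigma\|_K\le C(Nt^{2\alpha})^{1/2}\to0.$$

By (3), $Y_i$ is within $2t$ of $S_{j,i}+\delta_jV_{j,i}$. If $S_{j,i}=x_0$ and $V_{j,i}\in J_k$, the latter point is within $\delta_jw_k/100\le w/8$ of $x_k$. Otherwise it is at distance at least $w/2$ from $x_k$. Thus
$$\varphi_k(Y_i)=\mathbf 1\{S_{j,i}=x_0,\ V_{j,i}\in J_k\},$$
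and likewise $\int\varphi_k^2\,d\nu=\pi_0m_k$.

Changing $\sigma_k$ therefore shifts a transition by exactly $t$, on an event of probability $\pi_0m_k$. By Lemma B.4(a), the quantity in Lemma B.5 satisfies
$$E\Sigma\le Cn\,m_N\,t^2/\delta_j^2\le Cn\,t^{2(1+\alpha+\alpha^2)/\alpha}(\log n)^{5+3/\alpha^2}\le C/\log n .$$
Hence (8) applies, and
$$R_n(\nu)\ge c\,t^2\pi_0N^{-1/\alpha^2}\ge c\,t^{2+2/\alpha}/\log n\ge c\,\bar n^{-\theta_1}/\log n .\tag{9}$$

**Case 2: $h_{j+1}<n^{-4s-4}$.** We use ordinary bumps and hide all finer lattices with $\zeta$.

Let $\nu_j$ be the law of $S_j+\delta_jV_j$. Since the digits are determined by their sum, $\nu_j$ has density at most
$$\prod_{l\le j}\big(\|q\|_\infty h_l/\delta_l\big)\le C^{j^2}.$$
On the other hand, $\log n\ge c\log(1/h_j)\ge c/\delta_{j-1}$, which grows like a tower of exponentials in $j$. For large $n$, both the density bound and $(h_j/\delta_j)^2$ are therefore at most $\log n$. By (3),
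$$\nu(J)\le3|J|\log n\quad\text{for every interval }J\text{ with }|J|\ge h_{j+1}.\tag{10}$$
The same bound holds for every mixture of translates of $\nu$.

Define $w$ by $w^{2s+1}=\delta_j^2/(n\log^2n)$, and let $t=c_1w^s$ for a small constant $c_1$. Since $\bar n>n_j$,
$$t^2\asymp\Big(\frac{\delta_j^2}{n\log^2n}\Big)^{\theta_0}\ge(h_j^2/\bar n)^{\theta_0}\ge\bar n^{-\theta_1}.\tag{11}$$

The plateaus of the bumps centered on $w\mathbb Z$ and on $w(\mathbb Z+1/2)$ together cover the line. Choose a grid whose plateaus carry $\nu$-mass at least $1/4$ within $[1/40,1/8]$, and keep the bumps whose plateaus meet this interval. Then $\sum_k\int\varphi_k^2\,d\nu\ge1/4$. By (7), $\|f_\sigma\|_K\le1/2$ if $c_1$ is small.

For independent variables $U_z$ uniform on $[0,1]$, put
$$\zeta(x)=\eta\sum_zU_z\,\varphi(n^3x-z/2),\qquad\eta=c_1n^{-3s},$$
where the sum is over integers $z$ with $z/(2n^3)\in[1/200,1]$. Applying (7) to even and odd $z$ separately gives $\|\zeta\|_K\le1/2$ for small $c_1$. Moreover, $\|\zeta\|_\infty\le2\eta=o(t)$.

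Let $Q_\sigma(x,\cdot)$ be the law of $f_\sigma(x)+\zeta(x)+\varepsilon$. The Markov chain with this kernel draws a fresh $\zeta$ at each step, whereas the actual process uses a single $\zeta$. Reveal each $U_z$ only when it is first needed. Points more than $n^{-3}$ apart involve disjoint sets of the $U_z$, so the two processes can be coupled to agree until two states come within $n^{-3}$ of each other. By (10), this happens within $2n$ steps with probability $O(n^{-1}\log n)$. It therefore suffices to compare the kernels $Q_\sigma$.

Suppose that $\sigma$ and $\sigma'$ differ only in coordinate $k$. Their kernels agree off the support of $\varphi_k$. On that support, they differ by a shift of at most $t$, and $\zeta(x)$ has an independent summand with the uniform law $\mathsf U$ on $[0,\eta]$. By (3),
$$H^2(\nu*\mathsf U,\nu_j*\mathsf U)\le\mathrm{TV}(\nu*\mathsf U,\nu_j*\mathsf U)\le h_{j+1}/\eta\le Cn^{-4}.$$
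A shift of at most $t$ moves $\nu_j$ by at most $C_qt/\delta_j$ in Hellinger distance. Hence
$$H(Q_\sigma(x,\cdot),Q_{\sigma'}(x,\cdot))\le C_qt/\delta_j+Cn^{-2}.$$
Using (10) once more,
$$E\Sigma\le Cn\,w\log n\cdot t^2/\delta_j^2+Cn^{-3}\le C/\log n .$$
Lemma B.5 and (8) now give $R_n(\nu)\ge ct^2$.

**Conclusion.** Part (i) follows from (9) and (11). For part (ii), given a large $j$, take the largest $n$ with $n^{4s+4}<1/h_{j+1}$. Then $\log n\asymp1/\delta_j$, so $n_j<\bar n\le n_{j+1}$ and Case 2 applies. The first relation in (11) gives $R_n(\nu)\ge c(n\log^4n)^{-\theta_0}$. ∎

### C.3. Proof of Theorem 4.4

**Parameters.** Fix $\beta\in(0,\alpha)$ and integers
$$\ell\ge\max\{8,\ 4/\beta,\ 2/(1-\beta)\},\qquad d\ge24\ell^2/\beta.$$
At the end we take $\beta$ close to $\alpha$ and $\ell$ large. Define $\nu$ by (2), with $q(y)=\cos^2(\pi y/2)$ on $[-1,1]$ and $h_j=2^{-\ell^j}$ for $j\ge1$.

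Since $R_n^*$ is nonincreasing in $n$, it suffices to treat dyadic $n\ge n_*$, where $n_*$ is large. Put $n_j=h_j^{-2(1+\beta+\beta^2)/\beta}$, and choose $j$ with $n_j\le n<n_{j+1}$. Write $\lfloor y\rfloor_2$ for the largest dyadic number not exceeding $y$. For a small constant $c_1$, set
$$t=\max\big\{h_{j+1},\lfloor(h_j^2/n)^{1/(2+2\beta)}\rfloor_2\big\},\qquad N=\lfloor t^{-2\beta}\rfloor_2,\qquad p=\Big\lfloor\frac{c_1\delta_j^2}{nt^2}\Big\rfloor_2 .$$
These definitions give
$$t\in h_{j+1}\mathbb Z,\qquad t\le h_j^2\le\min\{\delta_j,n^{-c}\},\qquad Np\le1,\qquad p\ge c_1/(2n).\tag{12}$$

Let $B=\delta_{j-2}/h_{j-1}$. Define the *label* at time $i$ to be $S_{j-1,i}/h_{j-1}$ modulo $B$. Since $q(y)+q(y-1)=1$ on $[0,1]$, the variable $V_{j-2}$ is uniform modulo $1$. The labels are therefore i.i.d. and uniform on $\mathbb Z/B\mathbb Z$.

We have $B\ge h_{j+1}^{-1/(2\ell^2)}$ and $n<h_{j+1}^{-6/\beta}$, so $B^d\ge n^2\ge1/p$. We can thus choose disjoint *cells* $\mathcal C_1,\dots,\mathcal C_N\subset(\mathbb Z/B\mathbb Z)^d$, each with exactly $pB^d$ elements.

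**The kernel.** Fix a smooth $\varphi:\mathbb R^d\to[0,1]$, equal to $1$ on $[-1/4,1/4]^d$ and supported in $[-1/3,1/3]^d$. Fix also a smooth $1$-periodic function $G$ with $G(y)=y$ for $|y|\le1/4$. Put
$$\varphi_{n,k}(x)=\sum_{z\in\mathbb Z^d:\ z\bmod B\,\in\,\mathcal C_k}\varphi(x/h_{j-1}-z),\qquad G_n(x)=h_{j+1}G(x_1/h_{j+1}).$$
With independent fair signs $\omega_{n,k}$, define
$$\psi(x,\omega)=\sqrt2\sum_{n\ge n_*\text{ dyadic}}\Big(t\sqrt N\sum_{k=1}^N\omega_{n,k}\varphi_{n,k}(x)+\frac{\omega_{n,0}}nG_n(x)\Big),$$
where $j,t,N$ depend on $n$. Let $K(x,x')=E_\omega[\psi(x,\omega)\psi(x',\omega)]$.

For each $n$, the functions $\varphi_{n,k}$ have disjoint supports. Moreover,
$$t\sqrt N/h_{j-1}\le t^{1-\beta-1/\ell}\le n^{-c}.$$
For large $n_*$ we therefore have $|\psi|\le1$ and $\|\partial_x\psi\|_2\le1$. In particular, $K(x,x)\le1$ and every element of $\mathcal B_K$ is $1$-Lipschitz.

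We next check the entropy bound. The elements of $\mathcal B_K$ are obtained by replacing the signs in $\psi$ with a sequence of $\ell^2$-norm at most $1$. Given a small $\eta>0$, the levels $n>\eta^{-C}$ contribute at most $\eta/2$ in the sup-norm. There remain $\Lambda=O(\log(1/\eta))$ levels.

In each of these levels, round the coefficients of the $\varphi_{n,k}$ and of $G_n$ toward zero to multiples of $\eta'=c\eta/\Lambda$. The total rounding error is at most $\eta/2$. The number of nonzero rounded coefficients in a level is at most
$$1+\min\{N,\,2t^2N/\eta'^2\}\le1+2\eta'^{-2\beta},$$
as one sees by treating $t\ge\eta'$ and $t<\eta'$ separately. Since $N\le Cn$, the position and value of each such coefficient require $O(\log(1/\eta))$ bits. The entropy is therefore at most $C\eta^{-2\beta}\log^4(1/\eta)\le C\eta^{-2\alpha}$. Thus $K$ is $\alpha$-admissible.

**The processes.** For $\sigma\in\{0,1\}^N$, let
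$$f_\sigma=t\sum_{k=1}^N\sigma_k\varphi_{n,k}+G_n/n .$$
Then $\|f_\sigma\|_K\le1$.

Let $A_i$ be the index of the cell containing the labels at times $i-1,\dots,i-d$. If there is no such cell, put $A_i=0$, and set $\sigma_0=0$. Define the stationary processes
$$\Gamma_i=\Gamma_{i-1}/n+T_{j+1,i},\qquad Y_i=S_{j+1,i}+t\sigma_{A_i}+\Gamma_i .$$
By (3) and (12),
$$|\Gamma_i|\le h_{j+1}/4,\qquad Y_i-\Gamma_i\in h_{j+1}\mathbb Z,\qquad |Y_i-S_{j-1,i}|\le h_{j-1}/4.$$
Hence $G_n(X_i)=\Gamma_{i-1}$ and $\varphi_{n,k}(X_i)=\mathbf 1\{A_i=k\}$. It follows that $|Y_i|\le1$ and $Y_i=f_\sigma(X_i)+\varepsilon_i$.

Resampling all innovations up to time $i$ changes $Y_{i+k}$ by at most $2^{-k}$ when $k>d$. Thus $\tau(k)\le C2^{-k}$, with $C$ depending only on $d$. On the other hand, $\Gamma_i$ is a function of $Y_i$. By Lemma B.4(b), none of these processes is strongly mixing.

**The risk.** The design depends on $\sigma$, so we treat the test point as additional data. Draw $\sigma$ uniformly, and write the loss as the expected squared error at the covariate $X_1'$ of an independent copy of the process. Primes refer to this copy.

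Reveal all variables $S_{j-1,i}$ and $\Gamma_i$ of both copies. Their law does not depend on $\sigma$, and they determine all cell indices. Given these variables and $\sigma$, the $n+d$ values of $Y$ in the sample and the $d$ coordinates of $X'_1$ are independent. Each equals a known constant, plus the digits of indices $j-1$ and $j$, plus $t$ times the coordinate of $\sigma$ selected by its cell index.

The event $\{A_1'=k\}$ has probability $p$. On this event, $f_\sigma(X_1')$ equals $t\sigma_k$ plus a known constant. Changing $\sigma_k$ shifts at most $M_k+d$ observed values, where
$$M_k=\#\{1-d\le i\le n:A_i=k\}.$$
The count $M_k$ is independent of the test copy and has mean $(n+d)p$. By Lemma B.4(a), the conditional squared Hellinger distance has mean at most
$$C_q^2\big((n+d)p+d\big)t^2/\delta_j^2\le1/8,$$
provided that $c_1$ is small and $n_*$ is large. Here we used $t/\delta_j\le2^{j+4}h_j\to0$. The mean total variation distance is then at most $1/2$. Applying Lemma D.1(d) and summing over $k$ gives $R_n^*(\nu)\ge Npt^2/8$.

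Since $(\delta_j/h_j)^2=4^{-j-4}\ge c/\log n$ and $h_j=h_{j+1}^{1/\ell}$, we obtain
$$R_n^*(\nu)\ge\frac c{\log n}\min\Big\{\Big(\frac{h_j^2}n\Big)^{1/(1+\beta)},\ \frac{h_{j+1}^{-2\beta+2/\ell}}n\Big\}.\tag{13}$$

**Conclusion.** Let $\theta=(1+\beta)/(1+\beta+\beta^2)$. The first term in the minimum is at least $n^{-\theta}$, because $n\ge n_j$. The second is at least $n^{-\theta-1/\ell}$, because $n<n_{j+1}$. Thus $R_n^*(\nu)\ge cn^{-\theta-1/\ell}/\log n$ for all large $n$.

Next, for each large $j$, take a dyadic $n\asymp h_j^2h_{j+1}^{-2-2\beta}$. Since $\ell\ge4/\beta$, this $n$ lies in $[n_j,n_{j+1})$ and satisfies $h_j^{-2}\le n^{1/\ell}$. The two terms in (13) then have the same order, so
$$R_n^*(\nu)\ge c\,n^{-1/(1+\beta)-1/\ell}/\log n .$$
Taking $\beta$ sufficiently close to $\alpha$, and then $\ell$ sufficiently large, proves (i) and (ii). ∎

## D. Auxiliary Lemmas

**Lemma D.1.** *The following standard facts hold.*

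*(a) The Hellinger distance is a metric, and $H^2\le\mathrm{TV}\le\sqrt2H$. It does not increase under a Markov kernel, and $H^2$ is subadditive over products (see Tsybakov, 2009, Chapter 2).*

*(b) For the empirical distribution function $F_m$ of $m$ i.i.d. variables with distribution function $F$, $P(\sup|F_m-F|>x)\le2e^{-2mx^2}$ (Massart, 1990). For laws on $[-2,2]$, their $W_1$ distance is at most $4\sup|F_m-F|$.*

*(c) If complex random variables $U,U'$ of modulus at most $1$ are measurable with respect to times $\le0$ and $\ge k$ respectively, then $|E[UU']-EU\,EU'|\le16\,\alpha_{\rm mix}(k)$ (Ibragimov, 1962).*

*(d) For every real statistic $T$, every $y\in\mathbb R$ and all laws $P,P'$,*
$$\tfrac12E_PT^2+\tfrac12E_{P'}(T-y)^2\ge\tfrac14y^2\big(1-\mathrm{TV}(P,P')\big).$$

Part (d) follows by integrating $T^2+(T-y)^2\ge y^2/2$ against $\min(dP,dP')$.
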